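\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\hX}{\widehat{\mathcal{X}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\hN}{\hat{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cp}[1]{[\![#1]\!]}

\title{A Short Proof of the Recovery Error Bounds for Group-Sparse Regularized CP Decomposition of Incomplete Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group-sparse regularization makes it possible to compute a CANDECOMP/PARAFAC (CP) decomposition of an incomplete, noisy tensor whose rank is unknown. Chen, Bai, Wei and Wang recently bounded the recovery error of a discretized form of this estimator, under general noise and under Gaussian noise. Their proof rests on uniform concentration estimates for the random sampling set. We give a short, self-contained proof that needs no such estimates. Averaging over the sampling and the noise at the same time reduces the probabilistic part to one exponential moment, computed entry by entry. The rest is a count of rank-one tensors and a rounding step. With the same regularization parameter, the bounds have the same or smaller constants and no remainder terms. We also correct the definition of the candidate set, which is empty for most tensor sizes if read strictly.
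\end{abstract}

\section{Introduction}

Multiway data in chemometrics and signal processing are often noisy and only partly observed. A CP decomposition fills in the missing entries and also separates the data into rank-one components. Since the number of components is rarely known, one would like to start from an overestimate $R$ and let the estimator discard the surplus. Wang et al.~\cite{wang} did this for complete tensors by penalizing the number of nonzero columns of one factor matrix and normalizing the columns of the others. Chen et al.~\cite{chen} extended the model to incomplete tensors. Their main theoretical result is a recovery error bound for general noise \cite[Theorem 4.1]{chen}, with an explicit form for Gaussian noise \cite[Theorem 4.2]{chen}.

That result relies on two lemmas whose proofs are deferred to the work of Soni et al.~\cite{soni} on matrix completion. The argument there has three stages. First, the Craig--Bernstein inequality and union bounds show that most sampling sets are ``good'', meaning that two sampled divergences are comparable to their means for all candidates at once. Second, a risk bound for penalized likelihood is applied conditionally on a good set. Third, the other sampling sets are handled by a worst-case estimate, which leaves a remainder term. Jain et al.~\cite{jain} used this scheme for tensors with a sparse CP factor, and Zhang and Ng~\cite{zhangng1,zhangng2} used it for nonnegative tensor factorizations.

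On the other hand, risk bounds for penalized likelihood over a countable class have a very short classical proof: sum an exponential moment of the likelihood ratio over the class and apply Jensen's inequality. This method goes back to Barron and Cover~\cite{barron} and Li~\cite{li}; see Brinda and Klusowski~\cite{brinda} for an exposition. Zhang~\cite[Theorem 4.1]{zhang} gave a version with an arbitrary exponent $t\in(0,1)$. Alquier and Ridgway~\cite{alquier} applied related bounds for tempered posteriors to matrix completion with randomly drawn entries.

It is natural to ask whether the classical method alone yields the bounds of \cite{chen}, with their constants. We show that it does, provided that the sampling set is treated as part of the data and the exponent $t$ is matched to the regularization parameter.

\subsection{Contributions}

\begin{itemize}
\item We replace the three-stage argument by one moment computation (Lemma~\ref{lem:moment}). The method is that of \cite{barron,li,zhang}. What we add is the elementary estimate \eqref{eq:moment} for Bernoulli sampling and a choice of $t$ that recovers the constants of \cite{chen}. No concentration inequality or coding theorem is used.
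\item We prove both error bounds of \cite{chen} in slightly stronger form (Theorems~\ref{thm:general} and~\ref{thm:gauss}). The remainder terms disappear, and the initial rank $R$ enters the Gaussian bound only through a logarithm.
\item We correct three points in the setting of \cite{chen}: the definition of the candidate set, the entrywise bound on the true tensor, and the value of the Kullback--Leibler bound (Remarks~\ref{rem:set}, \ref{rem:assume} and~\ref{rem:KL}).
\end{itemize}

\subsection{Organization}

Section 2 fixes notation. Section 3 describes the model and its candidate set. Section 4 states the assumptions and proves the error bounds. Section 5 concludes.

\section{Preliminaries}

We work with real tensors of size $n_1\times\cdots\times n_N$ and write $\omega=(i_1,\dots,i_N)$ for an index. Put
\[
P=n_1\cdots n_N,\qquad \hN=\sum_{i=1}^N n_i-N+1,\qquad n_{\max}=\max_i n_i ,
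\]
and assume $n_{\max}\ge2$. The symbol $\|\cdot\|$ stands for the Euclidean or Frobenius norm, $\|\cdot\|_\infty$ for the largest modulus of an entry, and $\|\bA\|_{2,0}$ for the number of nonzero columns of $\bA$. If the matrices $\bA^{(i)}$ have columns $\mathbf a^{(i)}_k$, then
\[
\cp{\bA^{(1)},\dots,\bA^{(N)}}=\sum_k \mathbf a^{(1)}_k\circ\cdots\circ\mathbf a^{(N)}_k ,
\]
where $\circ$ is the outer product.

\begin{definition}
For probability densities $p,q$ with respect to a common measure, the \emph{Kullback--Leibler divergence} is $D(p\|q)=\EE_p\ln(p/q)$, and the \emph{Hellinger affinity} is
\[
H(p,q)=\EE_p\sqrt{q/p}=\EE_q\sqrt{p/q}.
\]
\end{definition}

The Cauchy--Schwarz and Jensen inequalities give
\begin{equation}\label{eq:HD}
0\le-2\ln H(p,q)\le D(p\|q).
\end{equation}

\section{The group-sparse CP model and its candidate set}

Let $\cY$ be observed on an index set $\Omega$. The model of \cite{chen} minimizes
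\begin{equation}\label{eq:model}
\tfrac12\big\|\cY_\Omega-\cp{\bA^{(1)},\dots,\bA^{(N)}}_\Omega\big\|^2+\lambda\|\bA^{(N)}\|_{2,0}
\end{equation}
over $\bA^{(i)}\in\mathbb R^{n_i\times R}$, where the first $N-1$ factors have unit columns. The error bounds of \cite{chen} concern a discretized version of this model. Fix $L>0$ and $\beta\ge1$, and put
\[
\gamma=2^{\lceil\log_2 n_{\max}^\beta\rceil},\qquad \Lambda=(\beta+1)\ln n_{\max}.
\]
Then $\gamma$ is even, $n_{\max}^\beta\le\gamma<2n_{\max}^\beta$, and $\Lambda>1$. The $\gamma$ equally spaced levels of $[-1,1]$ form the set
\[
\mathbb G=\tfrac1{\gamma-1}\{\pm1,\pm3,\dots,\pm(\gamma-1)\}.
\]
To \emph{round} a vector with entries in $[-1,1]$ is to replace each entry by a nearest level. Ties are broken towards zero, and the entry $0$ may receive either sign. Each entry moves by at most $1/(\gamma-1)$. Let $\mathbb S_n$ be the set of roundings of unit vectors of $\mathbb R^n$.

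Let $\mathbb F_0$ be the set of tuples $(\bA^{(1)},\dots,\bA^{(N)})$, with $R$ columns in each factor, such that
\begin{itemize}
\item for $i<N$, every column of $\bA^{(i)}$ lies in $\mathbb S_{n_i}$;
\item every column of $\bA^{(N)}$ is zero or has all its entries in $L\mathbb G$;
\item $\|\cp{\bA^{(1)},\dots,\bA^{(N)}}\|_\infty\le2L$.
\end{itemize}
We fix an arbitrary nonempty subset $\mathbb F\subseteq\mathbb F_0$. The \emph{candidate set} $\mathbb X$ consists of the tensors represented by tuples in $\mathbb F$. For $\cX\in\mathbb X$, let $r(\cX)$ be the least value of $\|\bA^{(N)}\|_{2,0}$ among its representations in $\mathbb F$.

\begin{remark}\label{rem:set}
In \cite{chen} the columns of the first $N-1$ factors are described as having unit norm and discretized entries. If both properties are required at once, then $n_i$ odd squares must sum to $(\gamma-1)^2$, which forces $n_i\equiv1\pmod 8$. This strict candidate set is therefore usually empty, and it is empty for every tensor size in the experiments of \cite{chen}. The proof of \cite[Theorem 4.2]{chen} treats the entrywise rounding of the true factors as a candidate, so we read the definition as ``normalize, then round''. This gives $\mathbb F_0$.

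The strict set is a subset of $\mathbb F_0$. Theorem~\ref{thm:general} applies to it whenever it is nonempty. Theorem~\ref{thm:gauss} applies to it whenever it contains the rounded true factors, as \cite{chen} takes for granted; we make no Gaussian claim for it otherwise. Remark~\ref{rem:unit} covers the reading ``round, then normalize''.
\end{remark}

\section{Error bound}

\subsection{Assumptions and the MLE model}

Let $\cX^*$ be the true tensor and let $\{p_x\}$ be a family of densities. We use the following assumptions; the third is needed only for the Gaussian bound.

\textbf{(i)} Each index belongs to $\Omega$ independently with probability $\rho=l/P$, where $1\le l\le P$.

\textbf{(ii)} Given $\Omega$, the observations $\cY_\omega$, $\omega\in\Omega$, are independent with densities $p_{\cX^*_\omega}$.

\textbf{(iii)} We have $\|\cX^*\|_\infty\le L$ and $\cX^*=\cp{\bA^{(1)*},\dots,\bA^{(N)*}}$, where the first $N-1$ factors have unit columns, $\|\bA^{(N)*}\|_\infty\le L$, and $r^*:=\|\bA^{(N)*}\|_{2,0}\le R$.

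For $\kappa>0$, the penalized maximum likelihood estimator (MLE) is any measurable choice of
\begin{equation}\label{eq:mle}
\hX\in\operatorname*{arg\,min}_{\cX\in\mathbb X}\Big\{-\sum_{\omega\in\Omega}\ln p_{\cX_\omega}(\cY_\omega)+\kappa\,r(\cX)\Big\}.
\end{equation}
This is the same as minimizing over $\mathbb F$ with the penalty $\kappa\|\bA^{(N)}\|_{2,0}$. For Gaussian noise of variance $\sigma^2$, it minimizes \eqref{eq:model} over $\mathbb F$ with $\lambda=\sigma^2\kappa$. We abbreviate
\[
h_\omega(\cX)=-2\ln H(p_{\cX^*_\omega},p_{\cX_\omega}),\qquad D_\omega(\cX)=D(p_{\cX^*_\omega}\|p_{\cX_\omega}),
\]
and write $h(\cX)$ and $D(\cX)$ for the sums of these quantities over all $P$ indices. In the notation of \cite{chen}, they are $-2\ln H(p_{\cX},p_{\cX^*})$ and $D(p_{\cX^*}\|p_{\cX})$. Finally, put
\[
B=\max_{\cX\in\mathbb X}\max_\omega h_\omega(\cX).
\]
Expectations are taken over both $\Omega$ and $\cY_\Omega$.

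\begin{remark}\label{rem:assume}
The condition $r^*\le R$ is implicit in \cite{chen}, where the true factors are rounded to matrices with $R$ columns. The condition $\|\cX^*\|_\infty\le L$ appears in assumption (i) of \cite{chen} as a consequence of the bounds on the factors. It does not follow from them, and it cannot be dropped. Indeed, the sum of $R$ copies of $L\,\mathbf e_1\circ\cdots\circ\mathbf e_1$ is at distance at least $(R-2)L$ from every candidate, whereas the asserted bound on the squared error grows only like $R\ln R$.
\end{remark}

\subsection{Analysis of error bound}

The first lemma contains all the probability in the proof.

\begin{lemma}\label{lem:moment}
Assume \textup{(i)} and \textup{(ii)}. Let $0<t<1$, $s=\min\{t,1-t\}$ and $1/s+B\le C<\infty$. If $\sum_{\cX\in\mathbb X}e^{-t\kappa r(\cX)}\le2$, then for every $\cX\in\mathbb X$,
\[
\rho\,\EE\,h(\hX)\le C\big(t\rho D(\cX)+t\kappa\,r(\cX)+\ln2\big).
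\]
\end{lemma}

\begin{proof}
Any two densities satisfy the standard inequality $\int p^{1-t}q^t\le H(p,q)^{2s}$. For $t\le1/2$ this is Jensen's inequality $\EE_p[(\sqrt{q/p})^{2t}]\le(\EE_p\sqrt{q/p})^{2t}$, and for $t>1/2$ we exchange $p$ and $q$. Let
\[
Z(\cX)=\sum_{\omega\in\Omega}\ln\frac{p_{\cX_\omega}(\cY_\omega)}{p_{\cX^*_\omega}(\cY_\omega)}.
\]
The indices contribute independently, and an unobserved index contributes $0$. Hence
\begin{equation}\label{eq:moment}
\EE\,e^{tZ(\cX)}\le\prod_\omega\big(1-\rho+\rho e^{-sh_\omega(\cX)}\big)
\le\exp\Big(-\rho\sum_\omega\big(1-e^{-sh_\omega(\cX)}\big)\Big)\le e^{-\rho h(\cX)/C}.
\end{equation}
The last step uses $1-e^{-sx}\ge sx/(1+sx)\ge x/C$ for $0\le x\le B$.

Now fix $\cX\in\mathbb X$ with $D(\cX)<\infty$, the other case being trivial. By \eqref{eq:mle},
\[
Z(\cX)-\kappa r(\cX)\le Z(\hX)-\kappa r(\hX).
\]
Bounding the term belonging to $\hX$ by the sum over all candidates, and using \eqref{eq:moment}, we get
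\[
\EE\exp\Big(\frac{\rho h(\hX)}C+tZ(\cX)-t\kappa r(\cX)\Big)
\le\sum_{\cX'\in\mathbb X}\EE\exp\Big(\frac{\rho h(\cX')}C+tZ(\cX')-t\kappa r(\cX')\Big)\le2 .
\]
Since $\EE Z(\cX)=-\rho D(\cX)$, Jensen's inequality gives the claim.
\end{proof}

The second lemma checks the summability condition.

\begin{lemma}\label{lem:count}
If $\tau\ge\frac32\hN\Lambda$, then $\sum_{\cX\in\mathbb X}e^{-\tau r(\cX)}\le2$.
\end{lemma}

\begin{proof}
For $\bv\in\mathbb S_n$, the $n-1$ differences $|v_j|-|v_1|$ determine all the $|v_j|$. Otherwise two unit vectors $\bu,\bu'$ would have roundings with $|v'_j|>|v_j|$ for every $j$, which forces $|u'_j|>|u_j|$ for every $j$. Each difference takes fewer than $\gamma$ values, and each ratio $v_j/v_1$ has two possible signs. So $\mathbb S_n$ has at most $(2\gamma)^{n-1}$ elements up to sign.

Signs can be moved to the last factor, because $\mathbb G=-\mathbb G$. The number $M$ of possible nonzero rank-one terms therefore satisfies
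\[
M\le\gamma^{n_N}\prod_{i<N}(2\gamma)^{n_i-1}\le\tfrac12(2\gamma)^{\hN}\le\tfrac12e^{\tau},
\]
where we used $2\gamma<4n_{\max}^\beta\le n_{\max}^{\beta+2}\le e^{3\Lambda/2}$. At most $M^k$ candidates have $r(\cX)=k$, so the sum is at most $\sum_{k\ge0}2^{-k}=2$.
\end{proof}

Combining the two lemmas gives the bound for general noise.

\begin{theorem}\label{thm:general}
Assume \textup{(i)} and \textup{(ii)}. Suppose that
\begin{equation}\label{eq:KL}
E_{KL}\ge\max_{\cX\in\mathbb X}\max_\omega D_\omega(\cX)
\end{equation}
and $\kappa\ge2\hN(1+\frac23E_{KL})\Lambda$. Then
\begin{equation}\label{eq:general}
\frac{\EE\,h(\hX)}P\le3\min_{\cX\in\mathbb X}\Big\{\frac{D(\cX)}P+\kappa\,\frac{r(\cX)+1/\hN}l\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
Take
\[
t=\frac9{12+8E_{KL}},\qquad C=4+\frac89E_{KL}+B .
\]
Then $t\kappa\ge\frac32\hN\Lambda$, so Lemma~\ref{lem:count} applies with $\tau=t\kappa$, and $\ln2\le t\kappa/\hN$. Moreover, $1/t=\frac43+\frac89E_{KL}$ and $1/(1-t)\le4$, so $C\ge1/s+B$. Dividing the inequality of Lemma~\ref{lem:moment} by $l=\rho P$ yields, for every $\cX\in\mathbb X$,
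\begin{equation}\label{eq:key}
\frac{\EE\,h(\hX)}P\le tC\Big\{\frac{D(\cX)}P+\kappa\,\frac{r(\cX)+1/\hN}l\Big\}.
\end{equation}
Finally, $tC\le3$ is equivalent to $B\le\frac{16}9E_{KL}$, and $B\le E_{KL}$ by \eqref{eq:HD} and \eqref{eq:KL}.
\end{proof}

\begin{remark}
The right-hand side in \cite[Theorem 4.1]{chen} is
\[
3\min_{\cX\in\mathbb X}\Big\{\frac{D(\cX)}P+\Big(\kappa+\frac{4\ln2}3E_{KL}\Lambda\Big)\frac{\hN r(\cX)+R}l\Big\}+\frac{8E_{KL}\ln l}l .
\]
The proof given there ends with a variant whose second term inside the minimum is $(\kappa+\frac43E_{KL}\hN\Lambda)(r(\cX)+R/\hN)/l$. Since $R,\hN,l\ge1$, the bound \eqref{eq:general} implies both versions. The choice of $t$ matters here: with the usual exponent $t=1/2$, the factor $tC$ would grow linearly in $B$.
\end{remark}

We now turn to Gaussian noise. As in \cite{chen}, we choose
\begin{equation}\label{eq:param}
\beta=1+\frac{\ln\big(2R(2^N-1)+1\big)}{\ln n_{\max}},\qquad \kappa=2\hN\Big(1+\frac23E_{KL}\Big)\Lambda .
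\end{equation}

\begin{theorem}\label{thm:gauss}
Assume \textup{(i)--(iii)}, with $p_x$ the normal density of mean $x$ and variance $\sigma^2$. Let $\beta$ and $\kappa$ be given by \eqref{eq:param}, where either $E_{KL}=2L^2/\sigma^2$, or $E_{KL}\le9L^2/(2\sigma^2)$ satisfies \eqref{eq:KL}. Then, for $\mathbb F=\mathbb F_0$,
\begin{equation}\label{eq:gauss}
\frac{\EE\|\hX-\cX^*\|^2}P\le(24\sigma^2+39L^2)\,\Lambda\,\frac{\hN r^*+1}l .
\end{equation}
The same holds for every $\mathbb F\subseteq\mathbb F_0$ that contains the rounded true factors constructed in the proof.
\end{theorem}

\begin{proof}
For normal densities, $D_\omega(\cX)=2h_\omega(\cX)=(\cX_\omega-\cX^*_\omega)^2/(2\sigma^2)$. As $\|\cX-\cX^*\|_\infty\le3L$ on $\mathbb X$, we have $B\le9L^2/(4\sigma^2)$. Thus $B\le\frac98E_{KL}$ for either choice of $E_{KL}$, and the preceding proof gives \eqref{eq:key} with $tC\le3$. Since $t\kappa=\frac32\hN\Lambda$, multiplying \eqref{eq:key} by $4\sigma^2$ gives, for every $\cX\in\mathbb X$,
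\begin{equation}\label{eq:oracle}
\frac{\EE\|\hX-\cX^*\|^2}P\le\frac{6\|\cX-\cX^*\|^2}P+6\sigma^2C\Lambda\,\frac{\hN r(\cX)+1}l ,
\end{equation}
where
\[
6\sigma^2C=24\sigma^2+\tfrac{16}3\sigma^2E_{KL}+6\sigma^2B\le24\sigma^2+\tfrac{75}2L^2 .
\]

As in \cite{jain,chen}, we take for $\cX$ a rounding of the true tensor. In each of the $r^*$ nonzero terms $\bu^{(1)}\circ\cdots\circ\bu^{(N-1)}\circ L\mathbf c$ of $\cX^*$, round the vectors $\bu^{(i)}$ and $\mathbf c$. Pad to $R$ terms, using zero columns in the last factor, and call the sum $\cX_1$. By \eqref{eq:param}, $\gamma-1\ge n_{\max}^\beta-1\ge2R(2^N-1)n_{\max}$, so
\[
\delta:=\frac{\sqrt{n_{\max}}}{\gamma-1}\le\frac1{2R(2^N-1)\sqrt{n_{\max}}}\le1 .
\]
Fix the last index $j$. The corresponding slice of a term is $Lc_j\,\bu^{(1)}\circ\cdots\circ\bu^{(N-1)}$. Each of the $N$ factors $c_j,\bu^{(1)},\dots,\bu^{(N-1)}$ has norm at most $1$ and moves by at most $\delta$ under rounding. Expanding the product shows that the slice moves by at most $(2^N-1)L\delta$. There are at most $R$ terms and $n_N$ slices, so
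\[
\|\cX_1-\cX^*\|\le\sqrt{n_N}\,R(2^N-1)L\delta\le L/2 .
\]
In particular $\|\cX_1\|_\infty\le2L$, so the rounded factors lie in $\mathbb F_0$, and $r(\cX_1)\le r^*$. With $\cX=\cX_1$, the first term on the right of \eqref{eq:oracle} is at most $3L^2/(2l)$. Since $\Lambda>1$ and $\frac{75}2+\frac32=39$, this proves \eqref{eq:gauss}.
\end{proof}

\begin{remark}\label{rem:KL}
The right-hand side obtained in \cite[Theorem 4.2]{chen} is
\[
(24\sigma^2+64L^2)\,\Lambda\,\frac{\hN r^*+R}l+\frac{64L^2\ln l}l+\frac{3L^2}{2l^{2/N}} ,
\]
and its first term already exceeds the right-hand side of \eqref{eq:gauss}. The value used there is $E_{KL}=2L^2/\sigma^2$. Candidates may have entries as large as $2L$, so this value need not satisfy \eqref{eq:KL}, whereas $9L^2/(2\sigma^2)$ always does. Theorem~\ref{thm:gauss} covers both values.
\end{remark}

\begin{remark}\label{rem:unit}
To make the candidates exactly feasible for \eqref{eq:model}, replace every $\bv\in\mathbb S_n$ by $\bv/\|\bv\|$. Both theorems remain true. The count in Lemma~\ref{lem:count} does not increase. In the rounding step, each $\bu^{(i)}$ now moves by at most $2\delta$, and all factors keep norm at most $1$. Changing one factor at a time, a slice of a term moves by at most $(2N-1)L\delta\le(2^N-1)L\delta$, as before.
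\end{remark}

\section{Conclusions}

We derived the recovery error bounds of \cite{chen} from one exponential moment, a count of rank-one terms and a rounding estimate. Averaging over the sampling set inside the moment removes the need for good sampling sets, together with the remainder they cause. Lemma~\ref{lem:moment} uses no tensor structure, so it also applies to the finite candidate sets of \cite{soni,jain,zhangng1,zhangng2}. As in \cite{chen}, the bounds concern global minimizers of the discretized model. They do not cover the stationary points that a descent algorithm computes for \eqref{eq:model}.

\end{document}
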